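\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\qr}{qr}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{Reorthogonalizing Block Lanczos in Linear Memory:\\ Large Matrices and the Accuracy Threshold $n^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preserving the superlinear convergence of block Lanczos under rounding errors ordinarily requires storing the whole basis. We show that in high dimension two very sparse random roundings of each basis vector suffice. Let the input be any symmetric $n\times n$ matrix of norm at most one, plus Gaussian noise of spectral size $\nu$, where $\C bq^{7/2}\sqrt{\log n/n}\le\nu\le1$. With high probability, our algorithm performs $q$ steps at block size $b$ with backward error $O(\nu/q)$. It uses exactly $bq$ matrix-vector products and $O(nb)$ words of $O(\log n)$ bits. If it may add the noise itself from a rereadable random source, it applies to every symmetric matrix of norm at most one, with backward error $O(\nu)$. The exponent of $n$ is optimal for methods that make no extra products. For $b=1$, $\C\log n\le q\le n^{1/7}$ and product errors of size $1/n$, a well-conditioned Krylov basis with backward error $cq^{-3}n^{-1/2}$ requires $\Omega(nq)$ bits.
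\end{abstract}

\section{Introduction}

Block Lanczos is a standard way to extract the leading singular values of a large data matrix. Yuan, Gu and Li \cite{ygl} studied it in the setting typical of such data, where the dimension is very large and a few correct digits are enough. They argued that every block size should be considered, and that decay of the singular values makes the convergence superlinear.

Their analysis is in exact arithmetic, and they point out that an implementation must reorthogonalize. The two matters are closely linked. Convergence accelerates because the iteration stops spending work on eigenvalues it has already found. Rounding errors bring those eigenvalues back, and reorthogonalization removes them again. After $N=bq$ products with an $n\times n$ matrix, the price is $nN$ words and order $nN^2$ operations. The three-term recurrence alone needs only $O(nb)$ words and $O(nNb)$ operations.

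We ask whether this price must be paid when no additional products are allowed. The answer depends on how the desired accuracy compares with $n^{-1/2}$.

Above that level, by a factor polynomial in $N$ and $\log n$, the basis can be discarded. We round each basis vector at random to a grid so coarse that almost every entry becomes zero. The rounding error may be much larger than the vector. Nevertheless, reorthogonalizing against two such copies yields an exact block Lanczos run for a nearby matrix of the same dimension. We prove this for an arbitrary matrix plus a small Gaussian perturbation. The perturbation may be part of the input, or the algorithm may supply it if it can reread its random numbers.

Below that level, by a factor polynomial in $N$, essentially the whole basis is needed. We prove this for block size one, $\C\log n\le N\le n^{1/7}$ and product errors of size $1/n$. The bound allows arbitrary encodings and unlimited computation.

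Section~\ref{sec:back} gives the algorithm and reviews earlier work. Section~\ref{sec:theory} states and proves the results. Section~\ref{sec:cost} counts operations, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

\subsection{Preliminaries}

The symbols $\C$ and $c$ denote large and small positive absolute constants, which may change between occurrences. We write $\|\cdot\|$ for the spectral norm and $\sigma_i(\cdot)$ for singular values in decreasing order. A GOE matrix $X$ is symmetric, with independent $\mathcal N(0,1/n)$ entries above the diagonal and $\mathcal N(0,2/n)$ entries on it. We use the standard Hoeffding, Chernoff and Gaussian matrix estimates \cite{ver}. In particular, $\|X\|\le3$ except with probability $e^{-cn}$.

Our arithmetic model has two parts.
\begin{enumerate}
\item A product $Ax$ is returned with error at most $\|x\|/n$. The error may depend arbitrarily on $A$ and on the computation so far, but not on random numbers yet to be drawn.
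\item Other operations use $O(\log n)$-bit floating-point numbers. The precision is enough to keep their absolute errors, or residuals, below $n^{-4}$ when all quantities have norm at most $n^2$. The routine $\qr$ is a fixed Householder factorization of its rounded argument, and its orthogonal factor is orthonormal to within $n^{-4}$. Random variables are sampled exactly.
\end{enumerate}

Fix a compression ratio $r\ge1$ and put $\Delta=r/\sqrt n$. The \emph{sparse copy} of a vector $x$ is
\begin{equation}
\spr(x)_i=\Delta\lfloor x_i/\Delta+\xi_i\rfloor ,
\end{equation}
where the $\xi_i$ are independent and uniform on $[0,1)$. Its $i$th entry has mean $x_i$, ranges over an interval of length $\Delta$, and is nonzero with probability at most $|x_i|/\Delta$. The copy of a unit vector thus has at most $n/r$ nonzeros on average. Matrices are copied column by column.

\subsection{The Algorithm}

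Algorithm~\ref{alg} keeps two independent sparse copies of the basis. The copy $Y_t$ is used to detect loss of orthogonality, and $Z_t$ is used to correct it. Only the current and previous blocks are held in full.

\begin{algorithm}
\caption{Block Lanczos with sparse reorthogonalization}\label{alg}
\begin{algorithmic}[1]
\Require symmetric $A\in\mathbb R^{n\times n}$, orthonormal $V_1\in\mathbb R^{n\times b}$, step count $q$, ratio $r$
\Ensure block tridiagonal $T_q$, with diagonal blocks $\Lambda_t$ and subdiagonal blocks $B_t$
\State Set $V_0=0$ and $B_0=0$, and let $Y_0,Z_0$ be empty.
\For{$t=1,\dots,q$}
\State $Y_t\gets[Y_{t-1},\spr(V_t)]$ and, independently, $Z_t\gets[Z_{t-1},\spr(V_t)]$.
\State $R\gets AV_t$, \quad $\Lambda_t\gets(V_t^TR+R^TV_t)/2$.
\State $R\gets R-V_t\Lambda_t-V_{t-1}B_{t-1}^T$, and discard $V_{t-1}$.
\State Solve $(Y_t^TZ_t)H_t=Y_t^TR$, and set $R_t\gets R-Z_tH_t$.
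\State $V_{t+1}B_t\gets\qr(R_t+G_t/n)$, with $G_t\in\mathbb R^{n\times b}$ a fresh standard Gaussian matrix.
\EndFor
\end{algorithmic}
\end{algorithm}

If the system in line 6 is singular, take $H_t=0$. The small term $G_t/n$ prevents breakdown and hides the fine structure of the rounding errors. It is used once and is not stored.

\subsection{Previous Work}

The exact-arithmetic theory now covers large blocks \cite{mm}, single vectors \cite{mmm}, and the sizes in between \cite{cemmr,cluster}. In finite precision, Paige \cite{paige} showed that the single-vector recurrence loses orthogonality as Ritz vectors converge. Greenbaum \cite{green} interpreted the computation as an exact run on a \emph{larger} matrix, in which each eigenvalue is replaced by a cluster; see \cite{chen} for a recent stability analysis. Musco, Musco and Sidford \cite{mms} showed that convergence bounds obtained in this way can be far weaker than those of exact arithmetic.

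Selective and partial reorthogonalization \cite{ps,simon} save work but retain the basis. Randomized Gram--Schmidt \cite{bg} is the closest relative of our algorithm. It computes projection coefficients from a sketch, but subtracts a combination of the full basis vectors. Compressed-basis methods \cite{aliaga} store every entry at reduced precision. The storage-saving methods in \cite{nt,miani} retain sketches and orthogonalize afterwards, without using them to stabilize the recurrence.

Other approaches change the computation. Lanczos with compression \cite{cks} retains a smaller dense basis. Sketching the matrix itself \cite{sw} gives eigenvalue errors proportional to the Frobenius norm. Liu, Nguyen and Yang \cite{lny} compute eigenvalues of integer matrices in nearly linear space, with $\widetilde O(n^3\,\mathrm{nnz}(A))$ bit operations. We know of no earlier method that provably preserves orthogonality using $O(nb)$ words of logarithmic length and no extra products.

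Several of our tools are borrowed. Unbiased coarse rounding is familiar from gradient compression \cite{qsgd}, and the input model is that of smoothed analysis \cite{st}. The union bound over short descriptions of adaptive choices follows \cite{dwork}. Gaussian conditioning under matrix-vector queries is used in \cite{ser}. Our superlinear estimate uses a determinant argument in the manner of Moret \cite{moret}. The lower bound draws on the idea in \cite{mssv} that producing many vectors orthogonal to a hidden subspace requires memory.

\section{Theoretical Results}\label{sec:theory}

\subsection{Problem Statement}

Write $N=bq$ and $Q_t=[V_1,\dots,V_t]$. Let $\underline T_t$ be $T_t$ with the block row $[0,\dots,0,B_t]$ appended. We say that a run has \emph{backward error} $\epsilon$ if all $B_t$ are nonsingular and
\begin{equation}\label{eq:back}
(A+E)U_q=U_{q+1}\underline T_q,\qquad E=E^T,\quad\|E\|\le\epsilon ,
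\end{equation}
where $U_t$ is the Gram--Schmidt orthonormalization of $Q_t$. Then $T_q$ is the output of exact block Lanczos on $(A+E,V_1)$. Since $A+E$ has the same dimension as $A$, interlacing rules out spurious copies of isolated leading eigenvalues. For the singular values of a data matrix $M$, one takes $A=MM^T$.

For the lower bound we allow a much wider class of methods and ask less of them. A \emph{Lanczos scheme with $S$ bits} has free access to a unit starting vector $v_1$, a step counter and a read-only random string. Between products it keeps an $S$-bit state. At step $t$ it receives an approximation to $Av_t$ and updates the state by an arbitrary rule. The new state determines $v_{t+1}$. The scheme \emph{succeeds to accuracy $\epsilon$} if $Q_N=[v_1,\dots,v_N]$ satisfies
\begin{equation}\label{eq:succ}
\|Q_N^TQ_N-I\|\le\tfrac12,\qquad (A+E)v_t\in\range Q_{t+1}\quad(t<N)
\end{equation}
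for some $E$, not necessarily symmetric, with $\|E\|\le\epsilon$.

\subsection{Key Results}

The proofs are given in Subsection~\ref{ssec:analysis}. Set
\begin{equation}
\omega=rN\sqrt{\frac{\log n}{n}},\qquad \rho=\sqrt r\,\omega .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $\C_0$ with the following property. Let $n\ge2$. Fix a symmetric $A_0$ with $\|A_0\|\le1$ and a starting block $V_1$. Let $A=A_0+\nu X$, where $X$ is GOE and
\begin{equation}\label{eq:hyp}
\C_0\,r\rho\le\nu\le1 .
\end{equation}
With probability at least $1-1/n$, Algorithm~\ref{alg} stores $O(nb+nN/r)$ words, satisfies
\[
\|Q_{q+1}^TQ_{q+1}-I\|_F\le\C\omega,
\]
and has backward error at most $\C\rho$.
\end{theorem}

There is no condition on the gaps, multiplicities or decay of the eigenvalues of $A_0$. The algorithm sees only products with $A$ and never rereads a random number.

\begin{corollary}[Special case: $r=q$]\label{cor:lin}
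If $\C_0bq^{7/2}\sqrt{\log n/n}\le\nu\le1$, then $O(nb)$ words and exactly $bq$ products give backward error $O(\nu/q)$ for $A=A_0+\nu X$, with probability at least $1-1/n$.
\end{corollary}

\begin{corollary}[Special case: noise supplied by the algorithm]\label{cor:all}
Suppose that random numbers can be reread at no cost in storage, and that $\C_0bq^{7/2}\sqrt{\log n/n}\le1$. For every symmetric $A_0$ with $\|A_0\|\le1$, exactly $bq$ products with $A_0$ and $O(nb)$ words give backward error $O(bq^{7/2}\sqrt{\log n/n})$ for $A_0$, with probability at least $1-1/n$.
\end{corollary}

A random starting vector has components of size only $n^{-1/2}$ along the eigenvectors. A general perturbation of size $\rho$ could erase them. The next result shows that the errors of Algorithm~\ref{alg} do not, provided that the eigenvalue is sufficiently separated.

\begin{theorem}\label{thm:super}
On the event of Theorem~\ref{thm:main}, let $(\lambda,u)$ be an eigenpair of $A$ with $\|u\|=1$. Let $\gamma$ be the distance from $\lambda$ to the other $n-1$ eigenvalues $\mu$, and put $a=\|V_1^Tu\|$. Assume $\gamma\ge\C\rho$ and $a\gamma\ge\C\omega^2$. List the numbers
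\[
\frac{2(|\mu|+\C\rho)}{|\mu-\lambda|}
\]
as $\theta_1\ge\theta_2\ge\cdots$. Then the distance from $u$ to $\range Q_q$, and the distance from $\lambda$ to the spectrum of $T_q$, are both at most
\begin{equation}
\C\left(\frac{\rho}{\gamma}+\frac{\theta_1\theta_2\cdots\theta_{q-1}}{a}\right).
\end{equation}
\end{theorem}

The factors $\theta_i$ decrease with the spectrum, so the bound converges superlinearly until it meets the accuracy floor. Finally, the power of $n$ in that floor cannot be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $\C,c$ such that the following holds for $\C\log n\le N\le n^{1/7}$ and $n\ge2$. Suppose that a Lanczos scheme with $S$ bits succeeds to accuracy $cN^{-3}n^{-1/2}$ with probability at least $1/2$, for every symmetric $A$ with $\|A\|\le1$, every starting vector, and every choice of product errors bounded by $\|x\|/n$. Then $S\ge cnN$.
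\end{theorem}

Take $b=1$, product errors $1/n$, and $\C\log n\le N=n^{o(1)}$. Corollary~\ref{cor:all} and Theorem~\ref{thm:lower} then give a threshold for Lanczos schemes. Accuracy $n^{-\alpha}$ takes $O(n\log n)$ bits for each fixed $\alpha<1/2$, and $\Omega(nN)$ bits for each fixed $\alpha>1/2$.

\subsection{Intuition}

Three observations lead to Theorem~\ref{thm:main}.
\begin{enumerate}
\item A sparse copy has error of norm $O(\sqrt r)$, but its error in any fixed direction is only about $\Delta$. It therefore measures inner products accurately.
\item By symmetry, the three-term recurrence leaves only a small component along the old basis. Subtracting that component with a poor copy of the basis costs little.
\item The danger is feedback. The iteration might amplify the error of a copy until a later basis vector points along it. The Gaussian part of $A$ contributes a fresh and larger random vector at every step, and this prevents the iteration from singling out that error.
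\end{enumerate}

\subsection{Analysis}\label{ssec:analysis}

For the analysis, draw sparse copies of $V_{q+1}$ as well, and write
\[
D_t^Y=Y_t-Q_t,\qquad D_t^Z=Z_t-Q_t .
\]
Let $H^{(t)}$ be the block upper triangular matrix with block columns $H_1,\dots,H_t$. The constant $\C_0$ is chosen last. By \eqref{eq:hyp}, we may assume that $\omega$ and $\rho$ are below any given constant, that $n$ is large, and that
\begin{equation}\label{eq:room}
\C_0^2N^2\log n\le\Delta^{-2}\le n .
\end{equation}

We begin with two estimates that do not involve feedback.

\begin{lemma}\label{lem:fixed}
If $Q$ is a fixed matrix with at most $2N$ columns and $\|Q\|\le3$, then
\[
\Pr\{\|(\spr(Q)-Q)^TQ\|_F>y\}\le5^{4N^2}e^{-y^2/(18\Delta^2)} .
\]
\end{lemma}
\begin{proof}
For $\|W\|_F=1$ we have $\|QW\|_F\le3$. By Hoeffding's inequality, $\langle\spr(Q)-Q,QW\rangle>y/2$ has probability at most $e^{-y^2/(18\Delta^2)}$. Take a union bound over a $\frac12$-net of such $W$.
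\end{proof}

\begin{lemma}\label{lem:routine}
With probability at least $1-1/(2n)$, the following hold for all $t$.
\begin{enumerate}
\item[(a)] $\|X\|\le3$, and every sparse column has at most $4n/r$ nonzeros.
\item[(b)] $\|D_t^Y\|,\|D_t^Z\|\le\C\sqrt r$ and $\|(D_t^Y)^TD_t^Z\|\le\C\rho$.
\item[(c)] $\|G_t\|_F\le2\sqrt{nb}$, $\sigma_b(R_t+G_t/n)\ge1/(2\sqrt n)$, and $\sum_s\|Y_s^TG_s\|_F^2\le\C rN^2\log n$.
\item[(d)] Each $u$ in an orthonormal eigenbasis of $A$ satisfies $\|u^TD_t^Z\|\le\C\omega$ and $\|u^T[G_1,\dots,G_q]\|\le\C\sqrt{N\log n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sparsity in (a) follows from Chernoff's bound, conditionally on the column being copied. It implies that each error column has squared norm at most $2+4n\Delta^2/r\le6r$.

Order the at most $4N$ error columns by creation. Conditional Hoeffding bounds show that each has inner product at most $\C\Delta\sqrt{r\log n}$ with each earlier one, and at most $\C\Delta\sqrt{\log n}$ with each eigenvector of $A$. Thus the off-diagonal part of their Gram matrix has norm at most $\C\rho$. This gives (b) and the first part of (d).

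The matrix $G_t$ is independent of $A$, $Y_t$ and $R_t$. Projecting $R_t+G_t/n$ onto the orthogonal complement of $\range R_t$ leaves $1/n$ times a standard Gaussian matrix with at least $n-b$ rows. This gives the singular value bound. The remaining statements are Gaussian tail bounds. Each individual estimate can be given failure probability $n^{-10}$, so a union bound finishes the proof.
\end{proof}

To deal with feedback we use a standard change of Gaussian measure.

\begin{lemma}\label{lem:shift}
Let $(\mathcal F_s)$ be a finite filtration and let $z$ be $\mathcal F_0$-measurable. Suppose that $g_s$ is standard Gaussian, $\mathcal F_s$-measurable and independent of $\mathcal F_{s-1}$, and that $h_s$ is $\mathcal F_{s-1}$-measurable. For every measurable set $\mathcal B$,
\[
\Pr\Big\{(z,g+h)\in\mathcal B,\ \sum_s\|h_s\|^2\le\kappa^2\Big\}\le e^{\kappa^2/2}\Pr\{(z,g)\in\mathcal B\}^{1/2}.
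\]
\end{lemma}
\begin{proof}
Set the shifts to zero from the first time their squared norms would sum to more than $\kappa^2$. Put $L=\exp(-\sum\langle h_s,g_s\rangle-\frac12\sum\|h_s\|^2)$. Successive conditioning shows that under the measure with density $L$, the pair $(z,g+h)$ has the original law of $(z,g)$. It also gives $\mathbb E L^{-1}\le e^{\kappa^2}$. Apply Cauchy--Schwarz to the indicator of the event times $L^{1/2}L^{-1/2}$.
\end{proof}

Call a run \emph{$t$-regular} if $\|X\|\le3$, $\|Q_t^TQ_t-I\|\le\frac12$, and $\Lambda_s,B_s,H_s$ have norm at most $n$ for $s\le t$. Such a run has $\|Q_{t+1}\|\le3$. The next lemma is the central estimate.

\begin{lemma}\label{lem:key}
With probability at least $1-1/(2n)$, the following hold for every $0\le t\le q$ for which the run is $t$-regular.
\begin{enumerate}
\item[(i)] $\|(D_{t+1}^Y)^TQ_{t+1}\|_F\le\C\omega$.
\item[(ii)] If $\|D_t^ZH^{(t)}\|_F\le\nu/(200r)$, then $\|(D_{t+1}^Z)^TQ_{t+1}\|_F\le1/10$.
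\end{enumerate}
\end{lemma}
\begin{proof}
Fix $t$. In this proof $\qr$ denotes the orthogonal factor only, and $\xi$ denotes all the uniform variables used for sparse copies.

\emph{Step 1: freeze the coefficients.}
A \emph{list} is a sequence $(\widehat L_s,\widehat H_s)_{s\le t}$ of $sb\times b$ matrices with entries in $n^{-6}\mathbb Z\cap[-3n,3n]$. There are at most $e^{\C N^2\log n}$ lists. Each defines a \emph{frozen process}
\begin{equation}\label{eq:frozen}
V_{s+1}=\qr\big(AV_s-Q_s\widehat L_s-D_s^Z\widehat H_s+G_s/n\big),
\end{equation}
whose sparse copies are formed from its own blocks using $\xi$.

For a fixed list, define from the actual run
\[
h_s=n\big(R_s-AV_s+Q_s\widehat L_s+D_s^Z\widehat H_s\big).
\]
This is determined before $G_s$ is drawn, and the actual blocks satisfy \eqref{eq:frozen} with $G_s+h_s$ in place of $G_s$. If the run is $t$-regular, choose the list by rounding its coefficients. Then $h_s/n$ consists of the product error and negligible terms, so $\sum\|h_s\|_F^2\le4N$.

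Apply Lemma~\ref{lem:shift} with $z=(X,\xi)$ to each list and sum. If an event, possibly depending on the list, has probability at most $p$ in every frozen process, then it occurs in a $t$-regular run, for that run's rounded list, with probability at most
\begin{equation}\label{eq:transfer}
e^{\C N^2\log n}\sqrt p .
\end{equation}

\emph{Step 2: the first copy.}
The blocks of a frozen process are independent of the uniform variables used for $Y$. Lemma~\ref{lem:fixed} applies conditionally on these blocks. Since $\omega^2/\Delta^2=N^2\log n$, a sufficiently large constant in (i) makes \eqref{eq:transfer} smaller than $n^{-3}$.

\emph{Step 3: the second copy.}
Fix a list and let $\widehat H$ be its analogue of $H^{(t)}$. In the frozen process, let $\mathcal B$ be the event
\[
\|X\|\le3,\quad\|Q_t^TQ_t-I\|\le\tfrac12,\quad
\|D_t^Z\widehat H\|_F\le\frac{\nu}{100r},\quad
\|(D_{t+1}^Z)^TQ_{t+1}\|_F>\tfrac1{10}.
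\]
Write the Gram--Schmidt factorization as $Q_t=[\bar V_1,\dots,\bar V_t]W$, completing the orthonormal columns by a fixed rule in degenerate cases. Let $\Pi_s$ project onto the first $s$ orthonormal blocks.

The block $\bar V_s$ depends on $X$ only through $X\bar V_1,\dots,X\bar V_{s-1}$. By orthogonal invariance and induction on $s$, the compression of $X$ to the complement of the earlier blocks is conditionally still Gaussian, with the original entry variances. Hence
\[
(I-\Pi_s)X\bar V_s=n^{-1/2}(I-\Pi_s)G_s',
\]
where $G_s'$ is an $n\times b$ standard Gaussian matrix independent of $\xi$ and the past. Its component $\Pi_sG_s'$ is supplied by auxiliary randomness. Define
\[
h'=-\frac{\sqrt n}{\nu}D_t^Z\widehat HW^{-1},
\]
setting its block columns to zero from the first singular diagonal block of $W$ onward. Both $\widehat H$ and $W$ are block upper triangular, so the $s$th block column of $h'$ is determined before $G_s'$ is revealed. On $\mathcal B$ we have $\|h'\|_F\le3/(200\Delta)$.

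On $\mathcal B$, we can now rewrite \eqref{eq:frozen} as
\begin{equation}\label{eq:reference}
V_{s+1}=\qr\Big(A_0V_s+\frac{\nu}{\sqrt n}\big((G'+h')W\big)_s-Q_sL_s'+\frac{G_s+h_s''}{n}\Big),
\end{equation}
where the subscript $s$ selects a block column. To obtain this, collect all remaining terms, which lie in $\range Q_s$, and round their coefficients to $n^{-6}\mathbb Z$. The rounded coefficients form $L'_s$, and the discrepancy is $h_s''/n$. Thus $\|h_s''\|_F\le1$.

Except with probability $e^{-cn^2}$ we have $\|G'\|\le n$. The entries of $L_s'$ are then at most $n^2$, leaving $e^{\C N^2\log n}$ possible sequences $L'$. For each fixed sequence, the discrepancy $h_s''$ is determined before $G_s$ is drawn.

With $L'$ fixed and both shifts removed, \eqref{eq:reference} does not involve $\xi$. Lemma~\ref{lem:fixed} therefore applies to its blocks. Use Lemma~\ref{lem:shift} with $z=\xi$ and the order $G_1',G_1,G_2',G_2,\dots$, and sum over $L'$. This gives
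\[
\Pr(\mathcal B)\le e^{-cn^2}+\exp\Big(\C N^2\log n+\frac1{8000\Delta^2}-\frac1{3600\Delta^2}\Big)\le e^{-c/\Delta^2}
\]
by \eqref{eq:room}. By \eqref{eq:transfer} and \eqref{eq:room}, statement (ii) fails with probability at most $n^{-3}$. Finally, sum over $t$.
\end{proof}

The rest of the argument is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the events of Lemmas~\ref{lem:routine} and~\ref{lem:key}. We prove by induction that
\begin{equation}\label{eq:ind}
\|Q_t^TQ_t-I\|_F+\|(D_t^Y)^TQ_t\|_F\le\C\omega,\qquad
\|(D_t^Z)^TQ_t\|_F\le\tfrac1{10},\qquad
\max_{s<t}\|B_s\|\le\C .
\end{equation}
The case $t=1$ is Lemma~\ref{lem:key} with $t=0$. Each bound will be derived afresh from the lemmas, so the constants do not accumulate.

Assume \eqref{eq:ind} up to $t$. Expanding $Y_t^TZ_t$ gives $\|Y_t^TZ_t-I\|\le\frac1{10}+\C\rho\le\frac12$. The solve in line 6 is therefore well conditioned, and the coefficients of step $t$ have norm at most $\C r$. The run is $t$-regular, and Lemma~\ref{lem:key}(i) applies.

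Line 6 makes $Y_s^TR_s$ vanish up to rounding. Hence
\[
Y_s^TV_{s+1}B_s=Y_s^TG_s/n+O(n^{-3})\qquad(s\le t).
\]
Lemma~\ref{lem:routine}(c) gives $\|B_s^{-1}\|\le3\sqrt n$, and then $\sum_{s\le t}\|Y_s^TV_{s+1}\|_F^2\le\C\omega^2$. Since $Q_s=Y_s-D_s^Y$, we conclude that
\begin{equation}\label{eq:orth}
\|Q_{t+1}^TQ_{t+1}-I\|_F\le\C\omega .
\end{equation}

Next we bound the corrections. The computed quantities satisfy
\begin{equation}\label{eq:rel}
AQ_t=Q_{t+1}\underline T_t+Z_tH^{(t)}+\Xi_t,\qquad\|\Xi_t\|_F\le\C\sqrt{N/n},
\end{equation}
where $\Xi_t$ collects the arithmetic errors and the terms $G_s/n$. Put $\tau=\max_{s\le t}\|B_s\|$, and note that $\|\Lambda_s\|\le5$. Multiplying \eqref{eq:rel} by $Q_t^T$ gives
\[
Q_t^TAQ_t-T_t=H^{(t)}+P,\qquad\|P\|_F\le\C\omega(1+\tau)+\tfrac15\|H^{(t)}\|_F .
\]
The left side is symmetric, and its block diagonal has Frobenius norm at most $\C\omega$ by line 4. Its strictly lower block triangle equals that of $P$, because $H^{(t)}$ is block upper triangular. It follows that $\|H^{(t)}\|_F\le\sqrt2\|P\|_F+\C\omega$, and therefore
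\[
\|H^{(t)}\|_F\le\C\omega(1+\tau).
\]
Multiplying block column $s$ of \eqref{eq:rel} by $V_{s+1}^T$ gives
\[
\tau\le\C+\C\omega\tau+\C\sqrt r\,\|H^{(t)}\|_F\le\C+\C\rho(1+\tau).
\]
Thus $\tau\le\C$ and $\|H^{(t)}\|_F\le\C\omega$. In particular, $\|D_t^ZH^{(t)}\|_F\le\C\rho\le\nu/(200r)$. Lemma~\ref{lem:key}(ii) completes the induction.

By \eqref{eq:orth}, the Cholesky factor of $Q_{q+1}^TQ_{q+1}$ is within $\C\omega$ of the identity in Frobenius norm. So $\|Q_{q+1}-U_{q+1}\|_F\le\C\omega$, and \eqref{eq:rel} shows that $F=AU_q-U_{q+1}\underline T_q$ has $\|F\|_F\le\C\rho$. Since $U_q^TF$ is symmetric, the matrix
\[
E=-FU_q^T-U_qF^T+U_q(U_q^TF)U_q^T
\]
is symmetric and satisfies \eqref{eq:back} with $\epsilon=\C\rho$. The storage bound follows from Lemma~\ref{lem:routine}(a) and $N^2\le n$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:lin} and~\ref{cor:all}]
Take $r=q$. For Corollary~\ref{cor:all}, also take $\nu=\C_0r\rho$ and add $\nu Xx$ to each product $A_0x$, rereading the entries of $X$ as needed. The perturbation of $A_0$ is $\nu X+E$, which has norm $O(\nu)$.
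\end{proof}

For superlinear convergence we use a second, nonsymmetric form of the backward error. It has very small components along each eigenvector.

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Put $E'=-(D_q^ZH^{(q)}+\Xi_q)Q_q^{+}$ and $A'=A+E'$. By \eqref{eq:rel},
\[
A'Q_q=Q_{q+1}\underline T_q+Q_qH^{(q)}.
\]
So $p(A')v\in\range Q_q$ whenever $v\in\range V_1$ and $\deg p<q$. Lemma~\ref{lem:routine} gives $\|E'\|\le\C\rho$ and $\|u^TE'\|\le\C\omega^2$.

In coordinates along $u$ and $u^\perp$, write
\[
A=\begin{bmatrix}\lambda&0\\0&M_0\end{bmatrix},\qquad
A'=\begin{bmatrix}*&f^T\\g&M_1\end{bmatrix}.
\]
By the Bauer--Fike theorem and continuity, $A'$ has a simple real eigenvalue $\lambda'$ within $\C\rho$ of $\lambda$. Its right and left eigenvectors are $(1,x)$ and $(1,\ell)$, where
\[
x=(\lambda'-M_1)^{-1}g,\quad\ell^T=f^T(\lambda'-M_1)^{-1},\qquad
\|x\|\le\frac{\C\rho}{\gamma},\quad\|\ell\|\le\frac{\C\omega^2}{\gamma}\le\frac a2 .
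\]
On the invariant subspace $\{(-\ell^Ty,y)\}$, the matrix $A'$ acts on $y$ by $M=M_1-g\ell^T$, and $\|M-M_0\|\le\C\rho$. Choose a unit $v\in\range V_1$ with $u^Tv=a$. Then $v=a'(1,x)+(-\ell^Ty,y)$ with $a'\ge a/4$ and $\|y\|\le\C$.

Put $L=\lambda'-M$ and $K=[Ly,\dots,L^{q-1}y]$. The least value of $\|p(M)y\|$ subject to $p(\lambda')=1$ and $\deg p<q$ is the distance from $y$ to $\range K$. If $K$ is rank deficient, this distance is zero because $L$ is invertible. Otherwise, column operations show that it equals
\[
\frac{\mathrm{vol}[y,K]}{\mathrm{vol}\,K}=\frac{\mathrm{vol}[y,ML^{-1}K]}{\mathrm{vol}\,K}\le\|y\|\prod_{i<q}\sigma_i(ML^{-1}),
\]
where $\mathrm{vol}\,K=\det(K^TK)^{1/2}$. For every $z$ we have $\|Mz\|\le\sqrt2\|(|M_0|+\C\rho)z\|$. Also $\|(\lambda-M_0)L^{-1}\|\le\sqrt2$. Hence $\sigma_i(ML^{-1})\le\theta_i$, and $p(A')v/a'$ is within the claimed distance of $u$.

Let $d$ be the distance from $u$ to $\range Q_q$. By \eqref{eq:back}, $\|(T_q-\lambda)U_q^Tu\|\le\C(\rho+d)$. This proves the eigenvalue bound if $d\le\frac12$. Otherwise the bound follows from $\|T_q\|\le\C$.
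\end{proof}

It remains to prove the lower bound. We let the iteration explore a random subspace and then leave it through two weak couplings. Crossing the second coupling forces the scheme to remember the subspace.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $k=N-2$, $\beta=c_1/\sqrt{nN}$ and $\epsilon=c_2N^{-3}n^{-1/2}$. Choose $c_1$ small, then $c_2$ much smaller, and then the constant in $N\ge\C\log n$ large. The range of $N$ ensures that $n$ is large and $\epsilon\ge1/n$. We may assume that all $\|v_t\|\le2$. Write $\lfloor\cdot\rceil$ for entrywise rounding to $n^{-6}\mathbb Z$.

\emph{Step 1: the instance.}
Let $\Gamma\in\mathbb R^{n\times k}$ and $w_1,w_2\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. Let $\Gamma=UW$ be the Gram--Schmidt factorization, with $U=[u_1,\dots,u_k]$. Let $J$ be the $k\times k$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/4$. Set $\widetilde J=W^{-1}JW^{-T}$ and
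\[
A_U=UJU^T=\Gamma\widetilde J\Gamma^T,\qquad
A=A_U+\beta(u_kw_1^T+w_1u_k^T+w_1w_2^T+w_2w_1^T).
\]
The starting vector is $\lfloor u_1\rceil$, normalized. Define the \emph{nominal} answer to the query $v=v_t$ as
\[
\begin{array}{ll}
A_Uv,&t<k,\\[2pt]
\lfloor A_Uv\rceil+\beta\lfloor u_k^Tv\rceil w_1,&t=k,\\[2pt]
\Gamma\lfloor\widetilde J\rceil\Gamma^Tv+\beta\big(\lfloor u_k\rceil w_1^T+w_1\lfloor u_k\rceil^T+w_2w_1^T\big)v,&t=k+1.
\end{array}
\]
The scheme receives the nominal answer if it is within $\|v\|/n$ of $Av$, and receives $Av$ otherwise.

Consider also the run in which every answer is nominal. There $Q_k$ is independent of $(w_1,w_2)$, and $Q_{k+1}$ is independent of $w_2$. With probability at least $0.9$, the singular values of $\Gamma$ and the norms of $w_1,w_2$ lie in $[0.99,1.01]$, and
\begin{equation}\label{eq:typ}
\|U^Tw_1\|+\|U^Tw_2\|+|w_1^Tw_2|+\|Q_k^Tw_1\|+\|Q_{k+1}^Tw_2\|\le\C\sqrt{N/n}.
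\end{equation}
Call this event $\mathcal T$. Also, $\|A\|\le1$ with probability at least $0.99$. So with probability at least $1/3$, the event $\mathcal T$ holds and the actual run succeeds.

\emph{Step 2: success forces two correlations.}
Work on this last event. Define $x_0=0$, $x_1=v_1$ and $x_{t+1}=4(A+E)x_t-x_{t-1}$, so that $x_t\in\range Q_t$. For $t<k$, the differences $d_t=x_t-u_t$ (with $d_0=0$) satisfy
\[
d_{t+1}=4A_Ud_t-d_{t-1}+O(\epsilon+\beta\|d_t\|).
\]
This recurrence is propagated by Chebyshev polynomials of the second kind in $2A_U$, which have norm at most $k$. Hence $\max\|d_t\|\le\C k^2(\epsilon+\beta\max\|d_t\|)$. As $k^2\beta$ is small,
\[
\|[x_1,\dots,x_k]-U\|\le\delta:=\C k^{5/2}\epsilon\le\C(c_2/c_1)\beta .
\]
In particular, $x_1,\dots,x_t$ span $\range Q_t$, and $|u_k^Tv_t|\le\C\delta$ for $t<k$. Together with \eqref{eq:typ}, this shows inductively that each nominal answer has error at most $\C c_1/n$. The actual and nominal runs therefore coincide.

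Let $P_t$ project onto the orthogonal complement of $\range Q_t$. From $\|P_ku_k\|\le\delta$ and \eqref{eq:succ} we get $\|P_{k+1}Au_k\|\le\C\delta$. Since $Au_k=A_Uu_k+\beta w_1+O(1/n)$ and $\|P_kA_U\|\le\delta$, it follows that $\|P_{k+1}w_1\|\le\C\delta/\beta$. Next,
\[
\|P_{k+2}Aw_1\|\le\C\epsilon+\|P_{k+2}A\|\,\|P_{k+1}w_1\|\le\C\delta,
\]
because $\|P_{k+2}A\|\le\C\beta$. Now $Aw_1=A_Uw_1+\beta\|w_1\|^2(u_k+w_2)+O(1/n)$, so $\|P_{k+2}w_2\|\le\C\delta/\beta$ as well. The conditioning of $Q_N$ and \eqref{eq:typ} give
\begin{equation}\label{eq:good}
|w_1^Tv_{k+1}|\ge\tfrac12,\qquad|w_2^Tv_{k+2}|\ge\tfrac12 .
\end{equation}
Fix the random string so that $\mathcal T$ and \eqref{eq:good} hold in the nominal run with probability at least $1/3$.

\emph{Step 3: the available information.}
Let $\zeta$ consist of the state after $k-1$ products, together with
\[
v_1,\quad\lfloor A_Uv_k\rceil,\quad\lfloor u_k^Tv_k\rceil,\quad\lfloor u_k\rceil,\quad\widehat J:=\lfloor\widetilde J\rceil .
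\]
It is a function of $\Gamma$. When the singular values of $\Gamma$ lie in $[0.99,1.01]$, it takes at most $2^{S+\C n\log n}$ values, and $\widehat J$ has at least $k/2$ singular values exceeding $1/8$. The latter holds because $J$ has eigenvalues $\frac12\cos(j\pi/(k+1))$.

Each such $\zeta$ determines functions $f$ and $h$, of norm at most $2$, with
\[
v_{k+1}=f(w_1),\qquad
v_{k+2}=h\big(w_1,\ \Gamma\widehat J\Gamma^Tf(w_1)+\beta(w_1^Tf(w_1))w_2\big).
\]
For \emph{arbitrary} $\Gamma$, call $(w_1,w_2)$ good if these formulas satisfy \eqref{eq:good}. Let $\Phi_\zeta(\Gamma)$ be the probability of a good pair. By Step 2,
\begin{equation}\label{eq:sum}
\sum_\zeta\Pr\nolimits_\Gamma\{\Phi_\zeta(\Gamma)\ge1/6\}\ge1/6 .
\end{equation}
We show that each term is at most $e^{-cnk}$.

\emph{Step 4: independent trials.}
Fix $\zeta$ and draw $n$ independent pairs $(w_1^i,w_2^i)$. If $\Phi_\zeta(\Gamma)\ge1/6$, then with probability at least $1/2$ there are at least $n/12$ good pairs and $\|[w_1^1,\dots,w_1^n]\|\le3$. Condition on vectors $w_1^i$ obeying this norm bound, and put $f_i=f(w_1^i)$. At the cost of a factor $2^n$, fix a set $\mathcal I$ of $\lceil n/12\rceil$ indices with $|f_i^Tw_1^i|\ge\frac12$. We bound the probability that all its pairs are good.

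The matrix $F=[f_i]_{i\in\mathcal I}$ has nuclear norm at least $|\mathcal I|/6$ by duality, and $\|F\|_F^2\le4|\mathcal I|$. It therefore has $m\ge cn$ singular values exceeding $1/12$. Consequently, the singular values of $\widehat J\Gamma^TF$ dominate a constant times those of a $\lceil k/2\rceil\times m$ matrix $\Omega$ with independent $\mathcal N(0,1/n)$ entries.

Put $j_0=\lfloor k/4\rfloor$. For a fixed projector $\Pi$ of rank $j_0$, the chi-squared lower tail gives $\|(I-\Pi)\Omega\|_F\ge c\sqrt k$ except with probability $e^{-cnk}$. These projectors have an $n^{-3}$-net of size $e^{\C k^2\log n}$, and $\|\Omega\|\le\sqrt n$ except with probability $e^{-cn^2}$. So the bound holds for all $\Pi$ at once, except with probability $e^{-cnk}$.

When it does, greedy selection gives $j_0$ of the vectors $y_i=\widehat J\Gamma^Tf_i$, each at distance at least $c\sqrt{k/n}$ from the span of its predecessors. At the cost of a factor $n^{j_0}$, fix their indices and relabel them $1,\dots,j_0$. Let $P$ project onto the span of $f_1,\dots,f_{j_0}$. Condition on a value of $P\Gamma$ for which these distance bounds hold. This fixes the selected $y_i$ and leaves $(I-P)\Gamma$ Gaussian.

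Reveal $(\Gamma y_i,w_2^i)$ in order. Given the earlier pairs, the second argument of $h$ in trial $i$ is a fixed vector plus
\[
s(I-P)g+\beta'w_2^i,\qquad s\ge c\sqrt{k/n},\quad|\beta'|\le6\beta ,
\]
where $g\sim\mathcal N(0,I/n)$ is independent of $w_2^i$. Given this observation, $(I-P)w_2^i$ is Gaussian with covariance at most $I/n$ and mean
\[
\frac{\beta'}{s^2+\beta'^2}(I-P)(sg+\beta'w_2^i).
\]
Except with probability $e^{-cn}$, this mean has norm at most $2|\beta'|/s\le\C/k\le1/20$, and $\|Pw_2^i\|\le1/20$. A one-dimensional Gaussian tail bound now shows that trial $i$ is good with conditional probability at most $e^{-cn}$.

Combining the estimates,
\[
\Pr\nolimits_\Gamma\{\Phi_\zeta(\Gamma)\ge1/6\}\le2^{n+1}\big(e^{-cnk}+n^{j_0}e^{-cnj_0}\big)\le e^{-cnk}.
\]
By \eqref{eq:sum}, $S+\C n\log n\ge cnk$. The hypothesis $N\ge\C\log n$ gives $S\ge cnN$.
\end{proof}

\section{Computational Complexity}\label{sec:cost}

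The two sparse copies hold $O(nN/r)$ nonzeros. Applying them to a block, and extending $Y_t^TZ_t$, costs $O(bnN/r)$ operations per step. The small solve costs $O(N^3)$ and the dense block operations cost $O(nb^2)$. Since \eqref{eq:hyp} implies $N^2\le n/r$, the total cost apart from the $N$ products is
\[
O(nNb+nN^2/r).
\]
At $r=q$, both work and storage have the same order as block Lanczos with no reorthogonalization. This removes the term of order $n(bq)^2$ in the operation count of \cite{ygl} from the computation of $T_q$.

In Corollary~\ref{cor:all}, applying $X$ adds $O(n^2)$ operations per product. That is the cost of a dense product, so for a sparse $A_0$ this version saves memory at the expense of time. If Ritz vectors are wanted, the blocks can be written out as they are produced. When the products and random numbers are reproducible, the vectors can instead be accumulated during a second run.

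\section{Conclusions}\label{sec:conc}

For Gaussian-perturbed matrices of sufficiently large dimension, block Lanczos can keep its orthogonality and its superlinear convergence, down to accuracy $\mathrm{poly}(N)\sqrt{\log n/n}$, with the storage of a constant number of blocks. For single-vector schemes with product errors $1/n$ and no extra products, accuracy polynomially better than $n^{-1/2}$ requires $\Omega(nN)$ bits when $\C\log n\le N=n^{o(1)}$.

These results are asymptotic, and we report no experiments. The bounds agree in the power of $n$ but not in the power of $N$, and the proved range of $N$ is small at present-day dimensions. It remains open to close that gap, and to replace the Gaussian perturbation by one that is cheap to store and apply.

\end{document}
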